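# Charting the Span of Attention Paths: Exact Depth Limits of Bare-Input Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

The statistical mechanics theory of Tiberi, Mignacco, Irie and Sompolinsky concerns a deep multi-head attention network that is linear in its value weights and computes every attention matrix from the bare input. We determine which functions this network can approximate at depth $L$ when heads and width are unlimited. The input consists of $T$ tokens in $\mathbb R^d$, with one-hot positions and a beginning-of-sentence token from which the output is read. We show that the attention paths have the same closed span as the ridge polynomials whose direction is a matrix of rank at most $L$ plus a matrix with at most $L-1$ nonzero rows. Universal approximation therefore begins exactly at depth $\min\{d,\lceil (T+1)/2\rceil\}$. For standard Gaussian tokens and targets that are affine in each token, the optimal square error is given by an exact formula in terms of random Young diagrams. A product of $n$ distinct coordinates of distinct tokens has depth threshold $2\sqrt n$, whereas an $n\times n$ determinant is uncorrelated with every network of depth at most $n/2$. Finally, we treat noisy isotropic in-context linear regression in the proportional limit. Up to a factor polynomial in $L$, the optimal excess risk has the rate of $2L$ steps of Chebyshev iteration, regardless of the number of heads.

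## 1 Introduction

The output of a deep multi-head attention network can be expanded over *attention paths*, which select one head in each layer [1–3]. Tiberi et al. [1] turned this expansion into a theory of learning. In their model, the Bayesian predictor is a kernel machine built from $H^L$ paths, and an order parameter describes how these paths are combined at finite width. The model is tractable because it is linear in the value weights and because all attention matrices are computed from the bare input.

That theory explains how the network chooses among the functions spanned by its paths. We ask what this span is. The question is not settled by counting, since every path is a nonlinear function of the whole sequence and the number of heads is arbitrary. If attention reads the processed input, two layers are already universal [4]. Does the same hold for bare-input attention? If it does not, what is one layer worth?

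Existing results do not answer this. Bounds on the number or rank of heads concern a single layer [5–7]. Depth bounds for in-context regression concern linear or ReLU attention [8], or linearizations on specially constructed contexts [9]. These works are discussed in Appendix A.

Our contributions are as follows.

- We identify the closed span of all attention paths at every depth, and deduce the exact depth at which the model becomes universal.
- For Gaussian tokens, we compute the optimal error on every target that is affine in each token, by assigning to the target a distribution on Young diagrams.
- We solve three tasks with this formula. The depth needed for a parity is governed by increasing subsequences of a random permutation. Determinants need linear depth. A Gaussian version of the one-shot task of [1] has optimal square loss of order $1/L$ for large images.
- For noisy isotropic in-context regression in the proportional limit, we prove upper and lower bounds with the same exponential rate in depth. The lower bound allows arbitrarily many softmax heads with arbitrary real weights.

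## 2 Model

The data are a matrix $Z\in\mathbb R^{T\times d}$ with rows $z_1,\dots,z_T$. As in the hidden Markov chain task of [1], we prepend a beginning-of-sentence token $z_0=0$ and append one-hot positions. The tokens are thus $x_t=(z_t,e_t)\in\mathbb R^{N_0}$ for $t=0,\dots,T$, with $N_0=d+T+1$. They form the columns of a matrix $X$.

A head is an arbitrary query-key product $W\in\mathbb R^{N_0\times N_0}$, and its attention matrix is

$$\Omega(W)_{st}=\frac{\exp(x_s^\top Wx_t)}{\sum_{s'}\exp(x_{s'}^\top Wx_t)} .$$

After absorbing normalizations into the weights, the network of [1] is

$$x^{(1)}_t=V^{(0)}x_t,\qquad x_t^{(\ell+1)}=\sum_{h=1}^H\sum_{s=0}^T V^{(\ell)h}x^{(\ell)}_s\,\Omega(W^{(\ell)h})_{st},\qquad f=\sum_t\rho_t\,a\cdot x_t^{(L+1)},$$

with hidden width $N$ and depth $L\ge1$. We treat both readouts of [1], and attach an integer $r$ to each:

- readout from token $0$: $\rho=e_0$ and $r=L-1$;
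- average pooling: $\rho_t=1/(T+1)$ and $r=L$.

**Attention paths formulation.** Let $\mathcal N_L$ be the set of outputs $f(Z)$ over all $H$, $N$ and weights. It is the linear span of the *path functions*

$$v^\top X\,\Omega(W_1)\cdots\Omega(W_L)\,\rho,\qquad v\in\mathbb R^{N_0}.\tag{1}$$

Expanding the layers shows that every output lies in this span. Conversely, for $N\ge H^L$, index hidden coordinates by paths and let $V^{(\ell)h}$ project onto the paths that use head $h$ at layer $\ell$. Each path then has its own free vector $v$.

**Comparison to the standard transformer.** Suppose instead that queries are computed from the processed input. A first layer can copy all tokens into disjoint blocks, keeping the position codes. A second-layer head with two active keys then returns a sigmoid of any affine function of $Z$. Hence two layers are universal on compact sets [10]; compare [4]. The depth requirements below thus measure the cost of bare-input attention.

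## 3 Theory

### 3.1 Statement of theoretical results

**Definitions.** Let $\mathcal K_L$ be the set of matrices $K\in\mathbb R^{T\times d}$ that have rank at most $L$ after deleting at most $r$ rows. Write $\langle K,Z\rangle=\operatorname{tr}K^\top Z$, and set

$$\mathcal P_L=\operatorname{span}\{\langle K,Z\rangle^n:\ K\in\mathcal K_L,\ n\ge0\}.$$

For a target $y(Z)$, the optimal error at depth $L$ is

$$\mathcal E_L(y)=\inf_{f\in\mathcal N_L}\mathbb E\,(f-y)^2 .$$

**Assumptions.** The law of $Z$ satisfies $\mathbb E e^{\epsilon|Z|}<\infty$ for some $\epsilon>0$.

**Result 1 (span of the paths).** *The spaces $\mathcal N_L$ and $\mathcal P_L$ have the same closure in $L^2$. They also have the same uniform closure on every compact set. Moreover, if a homogeneous polynomial $q$ vanishes on $\mathcal K_L$, then every $f\in\mathcal N_L$ satisfies $q(\partial_Z)f=0$.*

**Result 2 (depth of universality).** *On a compact set with nonempty interior, $\mathcal N_L$ is dense in the continuous functions if and only if*

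$$L\ge d\quad\text{or}\quad L+r\ge T .$$

*The same criterion holds in $L^2$ if the law of $Z$ has a density bounded below on some ball.*

The threshold is $\min\{d,\lceil (T+1)/2\rceil\}$ for readout from token $0$, and $\min\{d,\lceil T/2\rceil\}$ for pooling.

For the next result, let $Z$ have independent standard Gaussian entries. The Hermite expansion identifies $y\in L^2$ isometrically with a sequence of symmetric tensors

$$y_n\in\operatorname{Sym}^n(\mathbb R^T\otimes\mathbb R^d)\subset(\mathbb R^T)^{\otimes n}\otimes(\mathbb R^d)^{\otimes n}.$$

Let $\lambda=(\lambda_1\ge\lambda_2\ge\cdots)$ be a Young diagram with $n$ boxes. Denote by $\chi^\lambda$ and $\dim\lambda$ the character and dimension of the corresponding representation of $S_n$. The orthogonal projector

$$\Pi_\lambda=\frac{\dim\lambda}{n!}\sum_{\tau\in S_n}\chi^\lambda(\tau)\,\tau$$

acts by permuting the *feature* factors $(\mathbb R^d)^{\otimes n}$ only. Define

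$$\mu_y(\lambda)=\|\Pi_\lambda y_n\|^2,\qquad b_L(\lambda)=\sum_{i>L}\lambda_i .$$

The measure $\mu_y$ has total mass $\mathbb Ey^2$, and $b_L$ counts the boxes below row $L$.

**Result 3 (Young diagram formula).** *For standard Gaussian tokens, every $y\in L^2$ satisfies $\mathcal E_L(y)\le\mu_y\{b_L>r\}$. If $y$ is a polynomial of degree at most $m$ in each token, then $\mathcal E_L(y)\ge\mu_y\{b_L>mr\}$. In particular, if $y=\sum_S\langle C_S,\bigotimes_{t\in S}z_t\rangle$ is affine in each token, then*

$$\mathcal E_L(y)=\sum_{S\subset\{1,\dots,T\}}\ \sum_{\substack{\lambda\vdash|S|\\ b_L(\lambda)>r}}\|\Pi_\lambda C_S\|^2 .\tag{2}$$

**Derivation.** See Appendices B and C. One step along a path sees its query token in full, but sees the rest of the sequence only through a single projection $Z\theta$. The whole path therefore sees $r$ rows and $L$ projections of $Z$. Conversely, expanding the softmax denominators produces every exponential of these quantities. Schur–Weyl duality then turns "low rank after deleting a few rows" into "few boxes below row $L$".

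### 3.2 Interpretation and implications for learning

Every posterior sample in the theory of [1] belongs to $\mathcal N_L$. So does the mean predictor, for any value of the order parameter. Thus $\mathcal E_L(y)$ bounds the test error from below at every width, temperature and training set size, and also for networks trained by gradient descent.

Frozen random heads approach this floor. Draw the heads independently from a law of full support. By dominated convergence, (1) is continuous in $(W_1,\dots,W_L)$ as an element of $L^2$. The best error over the remaining weights therefore converges almost surely to $\mathcal E_L(y)$ as $H\to\infty$ with $N\ge H^L$.

Our lower bounds also hold for any token embedding of the form $x_t=Ez_t+p_t$, with fixed attention masks, and with skip connections. One takes $r=L$ whenever the readout involves a data token. Indeed, the implication (c)⇒(a) in Appendix B is unaffected by the embedding or the mask, and a path through a skip connection is a shorter path.

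## 4 Solvable tasks

### 4.1 Parities and determinants

**Task definition.** The tokens are standard Gaussian and $n\le\min\{T,d\}$. We compare two multilinear targets of degree $n$ and unit variance:

$$y_{\rm par}=\prod_{t=1}^nZ_{tt},\qquad y_{\det}=\frac{1}{\sqrt{n!}}\det(Z_{ti})_{t,i\le n}.$$

**Result 4.** *The error $\mathcal E_L(y_{\rm par})$ equals the probability that a uniform permutation of $n$ letters cannot be covered by $L$ increasing subsequences after deleting at most $r$ letters. For fixed $\epsilon>0$ and $n\to\infty$, it tends to $1$ if $L\le(2-\epsilon)\sqrt n$, and to $0$ if $L\ge(2+\epsilon)\sqrt n$. The error $\mathcal E_L(y_{\det})$ is $1$ if $n>L+r$, and $0$ otherwise.*

For example, two layers with readout from token $0$ have parity errors $0,\ 1/24,\ 17/120,\ 29/90$ for $n=3,4,5,6$. Targets of the same degree can require very different depths, according to the symmetry of their coefficients.

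### 4.2 One-shot matching

**Task definition.** There are three images with $p$ standard Gaussian patches $z_{j,i}\in\mathbb R^d$ each, so that $T=3p$. The label records which of the first two images has the larger overlap with the third:

$$y=\operatorname{sign}Q,\qquad Q=\frac1{\sqrt{2pd}}\sum_{i=1}^pz_{3,i}\cdot(z_{1,i}-z_{2,i}).$$

Define $s_k$ by $\frac2\pi\arcsin x=\sum_ks_kx^k$. Let $\mathsf M_k$ be the probability measure that gives mass $\dim\lambda/(2k-1)!!$ to each diagram with $2k$ boxes and all rows of even length.

**Result 5.** *For each fixed $L$,*

$$\lim_{d\to\infty}\lim_{p\to\infty}\mathcal E_L(y)=\sum_ks_k\,\mathsf M_k\{b_L>r\}.$$

*As $L\to\infty$, the right-hand side is asymptotic to $8/(\pi^{3/2}L)$.*

This concerns the square loss, which is the loss used in [1]. It does not limit classification accuracy, since $f=Q$ already has the correct sign.

### 4.3 In-context linear regression

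**Task definition.** Let $A\in\mathbb R^{M\times D}$, $a_*\in\mathbb R^D$ and $\varepsilon\in\mathbb R^M$ be standard Gaussian, and let $w\sim\mathcal N(0,I/D)$, all independent. Put $Y=Aw+\sigma\varepsilon$ with $\sigma>0$. The tokens are the pairs $(a_t,Y_t)$, where $a_t$ is row $t$ of $A$, followed by the query $(a_*,0)$.

The Bayes predictor of $a_*\cdot w$ is

$$f_B=a_*^\top(A^\top A+\sigma^2DI)^{-1}A^\top Y,$$

so the optimal excess risk at depth $L$ is $\mathcal E_L(f_B)$. We let $M,D\to\infty$ with $M/D\to\beta\in(0,\infty)$, keeping $L$ and $\sigma$ fixed. Define $\zeta\in(0,1)$ by

$$\zeta+\zeta^{-1}=\frac{1+\beta+\sigma^2}{\sqrt\beta}.$$

This is the contraction factor of Chebyshev iteration for the ridge problem on the Marchenko–Pastur interval.

**Result 6.** *Let $k=L+r+1$, which is $2L$ or $2L+1$ according to the readout. Then*

$$\frac{2\sigma^2}{k(k+1)}\,\zeta^{2k}\ \le\ \liminf\mathcal E_L(f_B)\ \le\ \limsup\mathcal E_L(f_B)\ \le\ 4\,\zeta^{2k-4}.$$

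The limiting excess risk is thus $\zeta^{4L+O(\log L)}$. At the level of exponential rates, each layer is worth exactly two Chebyshev steps. The number of heads and the size of the weights may grow arbitrarily fast with $D$.

## 5 Conclusion and Discussion

**Conclusion.** At depth $L$, attention paths span the functions of $L$ projections and $r$ rows of the input. This fixes the depth of universality. For Gaussian tokens it also gives exact error floors, below which no combination of path-path kernels can go.

**Limitations and outlook.** Our upper bounds use one-hot positions and the beginning-of-sentence token. They give no estimate of the required number of heads or size of the weights. Our lower bounds need affine token embeddings and no feedforward blocks. Formula (2) is proved only for targets affine in each token, and Result 6 leaves a factor of order $L^2$ between its bounds. It would be interesting to find the span when positional encodings are absent.

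---

# Appendices

## Part I. Further discussion on related theory works

### A. Earlier results and borrowed ideas

Path expansions appear in [2, 3]. In the terminology of [3], the model of [1] has value composition but no query or key composition. Amsel et al. [5] study the trade-off between head rank and head count in one layer. The works [6, 7] bound the number of heads that one layer needs for Boolean functions. Our obstructions hold at arbitrary depth with unlimited full-rank heads.

Gatmiry et al. [8] prove worst-case depth bounds for in-context regression with linear or ReLU attention, together with a Chebyshev construction. Young [9] obtains a Chebyshev barrier for transformer neural processes by linearizing in the labels on a constructed family of contexts. Result 6 instead bounds the average risk of the full softmax network of [1], including predictors that are nonlinear in the labels.

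Three ideas come from elsewhere. The duality between ridge functions and polynomials vanishing on their directions is classical; see Lin and Pinkus [11]. The measure $\mu_y$ is an instance of weak Schur sampling, which O'Donnell and Wright [12] connect with monotone subsequences to study quantum rank testing. Conditioning on the hidden signal in a Hermite duality bound follows Schramm and Wein [13].

## Part II. Theory

### B. Derivation of Results 1 and 2

Write $Z_S$ for the rows of $Z$ indexed by $S$.

**Lemma 1.** *Let $\nu$ be a signed measure on $\mathbb R^{T\times d}$ with $\int e^{\epsilon|Z|}d|\nu|<\infty$ for some $\epsilon>0$. The following are equivalent.*

*(a) $\nu$ annihilates $\mathcal N_L$.*

*(b) $\nu$ annihilates $\mathcal P_L$.*

*(c) $\nu$ annihilates every function $F(Z_S,Z\Theta(Z_S))$, where $|S|\le r$, the map $\Theta$ is affine with values in $\mathbb R^{d\times L}$, and $F$ is continuous with polynomial growth.*

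**(a)⇒(b).** Set $t_0=1$ and choose $t_1,\dots,t_{L-1}\in\{1,\dots,T\}$. Take $t_L=0$ for readout from token $0$, and any $t_L\in\{1,\dots,T\}$ for pooling. Choose $v=(0,e_1)$, so that $v^\top X=e_{t_0}^\top$.

Fix $\theta_\ell,\phi_\ell\in\mathbb R^d$, $w_\ell\in(0,\infty)^T$ and $\tau\in\mathbb R$. The position coordinates allow us to choose $W_\ell$ with scores

$$x_0^\top W_\ell x_t=-\tau\,\phi_\ell\cdot z_t,\qquad x_s^\top W_\ell x_t=\tau\,\theta_\ell\cdot z_s+\log w_{\ell s}-B\,\mathbf 1\{s=t_{\ell-1},\,t\ne t_\ell\}\quad(s\ge1).$$

As $B\to\infty$, row $t_{\ell-1}$ of $\Omega(W_\ell)$ converges to $\omega_\ell\,e_{t_\ell}^\top$, where

$$\omega_\ell=\frac{w_{\ell t_{\ell-1}}E_{\ell t_{\ell-1}}}{1+\sum_{s=1}^Tw_{\ell s}E_{\ell s}},\qquad E_{\ell s}=e^{\tau(\theta_\ell\cdot z_s+\phi_\ell\cdot z_{t_\ell})}.$$

The path function is bounded by $1$ and converges to $\rho_{t_L}\prod_\ell\omega_\ell$. Hence $\int\prod_\ell\omega_\ell\,d\nu=0$.

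All derivatives of softmax are bounded, so the $n$-th derivative of the integrand in $\tau$ is $O((1+|Z|)^n)$, uniformly in $\tau$. We may therefore differentiate $n$ times under the integral at $\tau=0$. The new integrand is a polynomial in $Z$ whose coefficients are rational in $w$ and regular at $w=0$. Its integral is a rational function that vanishes for all positive $w$. All its Taylor coefficients at $w=0$ consequently vanish.

Let $c_\ell\in\mathbb Z_{\ge1}^T$ and $|c_\ell|=\sum_sc_{\ell s}$. By the geometric series, the coefficient of $w_\ell^{c_\ell}$ in $\omega_\ell$ is a nonzero constant times $\prod_sE_{\ell s}^{c_{\ell s}}$. Choose $\phi_\ell=\psi_\ell/|c_\ell|$. The coefficient of $\prod_\ell w_\ell^{c_\ell}$ in $\prod_\ell\omega_\ell$ is then a nonzero constant times $e^{\tau\langle K,Z\rangle}$, where

$$K=\sum_{\ell=1}^Lc_\ell\theta_\ell^\top+\sum_{\ell=1}^re_{t_\ell}\psi_\ell^\top .\tag{3}$$

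For each $Z$, the product $\prod_\ell\omega_\ell$ is analytic near $(\tau,w)=0$, so the two coefficient extractions commute. We obtain $\int\langle K,Z\rangle^nd\nu=0$.

This integral is a polynomial in $c_1,\dots,c_L$ that vanishes at all positive integer points. It therefore vanishes for all real $c_\ell$. Every element of $\mathcal K_L$ has the form (3), which proves (b).

**(b)⇒(c).** First let $\Theta$ be constant. Every linear functional of $(Z_S,Z\Theta)$ equals $\langle K,Z\rangle$ for some $K\in\mathcal K_L$. Powers of linear functionals span all polynomials, so the image of $\nu$ under $Z\mapsto(Z_S,Z\Theta)$ has vanishing moments. It also has an exponential moment, so its Fourier transform is analytic and the image measure is zero. Thus $\nu$ annihilates every measurable function of $(Z_S,Z\Theta)$ with polynomial growth.

For affine $\Theta$, round the entries of $\Theta(Z_S)$ to a grid of mesh $1/j$, obtaining $\Theta_j(Z_S)$. Then

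$$F(Z_S,Z\Theta_j(Z_S))=\sum_{\Theta'}\mathbf 1\{\Theta_j(Z_S)=\Theta'\}\,F(Z_S,Z\Theta'),$$

and each term is annihilated. Dominated convergence, first for the sum and then for $j\to\infty$, gives (c).

**(c)⇒(a).** The path function (1) is a sum over $t_1,\dots,t_L$ of the terms

$$\rho_{t_L}\,\big(v^\top X\Omega(W_1)\big)_{t_1}\prod_{\ell=2}^L\Omega(W_\ell)_{t_{\ell-1}t_\ell}.$$

For a term with $\rho_{t_L}\neq0$, the set $S=\{t_1,\dots,t_L\}\setminus\{0\}$ has at most $r$ elements. Column $t_\ell$ of $\Omega(W_\ell)$ is the softmax of $X^\top\eta_\ell$, where $\eta_\ell=W_\ell x_{t_\ell}$ is affine in $Z_S$. Writing $\eta_\ell=(\theta,b)$, we have $X^\top\eta_\ell=(0,Z\theta)+b$. Each layer therefore uses one projection of $Z$.

The value vector does not use a further projection. With $\operatorname{lse}(u)=\log\sum_se^{u_s}$,

$$\big(v^\top X\Omega(W_1)\big)_{t_1}=\lim_{\delta\to0}\frac{\operatorname{lse}(X^\top(\eta_1+\delta v))-\operatorname{lse}(X^\top\eta_1)}{\delta},$$

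and the quotient is bounded by $\max_s|v\cdot x_s|$. Each of the two $\operatorname{lse}$ terms, multiplied by the remaining factors, has the form in (c). Dominated convergence proves (a). ∎

**Proof of Result 1.** A continuous linear functional on $L^2$ is integration against a measure with an exponential moment, by Cauchy–Schwarz. The same holds for functionals on the continuous functions on a compact set. Lemma 1 and Hahn–Banach give the equality of closures. They also show that the functions in (c) belong to this closure.

Suppose that the homogeneous polynomial $q$ vanishes on $\mathcal K_L$. Then $q(\partial)\langle K,Z\rangle^n=0$ for $K\in\mathcal K_L$. For every smooth compactly supported $\varphi$, the measure $q(-\partial)\varphi\,dZ$ thus satisfies (b), and hence (a). Integration by parts gives $q(\partial)f=0$. ∎

**Proof of Result 2.** If $L\ge d$ or $L+r\ge T$, then $\mathcal K_L$ contains every matrix and $\mathcal P_L$ contains every polynomial. Polynomials are dense in both settings.

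Otherwise, for each set $S$ of $r$ rows, choose an $(L+1)\times(L+1)$ minor that avoids $S$. The product $q$ of these minors is nonzero and vanishes on $\mathcal K_L$. Take $\varphi\ne0$ supported in a ball that lies in the compact set, or on which the density is bounded below. Then $q(-\partial)\varphi$ is nonzero, as its Fourier transform shows. It defines a nonzero continuous functional that annihilates $\mathcal N_L$. ∎

### C. Derivation of Result 3

We use two standard facts [14]. By Schur–Weyl duality, the spaces $\Pi_\lambda(\mathbb R^d)^{\otimes n}$ are nonzero exactly when $\lambda$ has at most $d$ rows, and they are inequivalent irreducible representations of $S_n\times GL_d$. By the branching rule, the restriction of the representation $\lambda$ of $S_n$ to $S_{n-s}$ contains the representation $\mu$ exactly when $\mu\subset\lambda$.

**Lemma 2.** *Let $\mathcal W_{n,s}$ be the span of the tensors $k_1\otimes\dots\otimes k_n$ whose factors, after at most $s$ are deleted, span a space of dimension at most $L$. Then*

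$$\mathcal W_{n,s}=\bigoplus_{b_L(\lambda)\le s}\Pi_\lambda(\mathbb R^d)^{\otimes n}.$$

*Proof.* The case $s\ge n$ is immediate. The space $\mathcal W_{n,s}$ is invariant under $S_n\times GL_d$, so it is the sum of those components on which it has nonzero projection.

For a subspace $E\subset\mathbb R^d$, we have $\Pi_\lambda E^{\otimes n}\neq0$ exactly when $\lambda$ has at most $\dim E$ rows. This proves the case $s=0$.

For $0<s<n$, the space $\mathcal W_{n,s}$ is spanned by the permutations of $\mathcal W_{n-s,0}\otimes(\mathbb R^d)^{\otimes s}$. By the case $s=0$, the latter is the sum of the $S_{n-s}$-isotypic components indexed by diagrams $\mu$ with at most $L$ rows. By the branching rule, component $\lambda$ occurs exactly when it contains such a $\mu$ with $n-s$ boxes. This means $\lambda_1+\dots+\lambda_L\ge n-s$. ∎

The degree-$n$ Hermite polynomial in $\langle K,Z\rangle$ corresponds to a multiple of $K^{\otimes n}$. By Result 1, the closure of $\mathcal N_L$ is therefore

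$$\bigoplus_n\mathcal V_n,\qquad\mathcal V_n=\operatorname{span}\{K^{\otimes n}:K\in\mathcal K_L\}.$$

Since $\Pi_\lambda$ is central in the group algebra, it commutes with the symmetrization map $\operatorname{sym}$, which permutes token and feature factors simultaneously.

**Upper bound.** Let $b_L(\lambda)\le r$. By Lemma 2, $\Pi_\lambda y_n$ is a linear combination of tensors $\operatorname{sym}\bigotimes_{j=1}^n(e_{t_j}k_j^\top)$ in which all but at most $r$ of the $k_j$ lie in a space of dimension at most $L$. By polarization, each of these is a linear combination of the tensors $K^{\otimes n}$ with $K=\sum_j\pm e_{t_j}k_j^\top$. These matrices belong to $\mathcal K_L$. Hence $\Pi_\lambda y_n\in\mathcal V_n$, and the error is at most the mass of the remaining diagrams.

**Lower bound.** Let $y'_n=\sum_{b_L(\lambda)>mr}\Pi_\lambda y_n$. Like $y_n$, this tensor is supported on token words $(t_1,\dots,t_n)$ in which each token occurs at most $m$ times.

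Let $K\in\mathcal K_L$ have rows $k_t$. The component of $K^{\otimes n}$ on such a word is $k_{t_1}\otimes\dots\otimes k_{t_n}$, which belongs to $\mathcal W_{n,mr}$. Lemma 2 gives $y_n'\perp\mathcal V_n$. Since $\langle y_n,y_n'\rangle=\|y_n'\|^2$, the error is at least $\sum_n\|y_n'\|^2$.

For $m=1$ the two bounds agree. Different sets $S$ give disjoint sets of token words, and reordering the factors of $C_S$ leaves $\|\Pi_\lambda C_S\|$ unchanged. This gives (2). ∎

## Part III. Tasks

### D. Derivation of Results 4 and 5

**Proof of Result 4.** For the parity, the coefficient tensor is $C=e_1\otimes\dots\otimes e_n$. It is orthogonal to each of its nontrivial permutations, so

$$\|\Pi_\lambda C\|^2=(\dim\lambda)^2/n! .$$

This is the Plancherel measure $\mathrm{Pl}_n$, which is the law of the Robinson–Schensted shape of a uniform permutation. By Greene's theorem [15], $\lambda_1+\dots+\lambda_L$ is the largest size of a union of $L$ increasing subsequences. Formula (2) gives the first assertion.

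The theorems of Logan–Shepp and Vershik–Kerov [16, 17] say that $\lambda/\sqrt n$ converges in probability to a limit shape meeting the axes at $2$, and that the number of rows divided by $\sqrt n$ converges to $2$. Hence, with probability tending to one,

$$b_L=0\ \text{ for all } L\ge(2+\epsilon)\sqrt n,\qquad b_L\ge c_\epsilon n>r\ \text{ for all } L\le(2-\epsilon)\sqrt n ,\tag{4}$$

where $c_\epsilon>0$. This gives the threshold.

The coefficient tensor of the determinant is antisymmetric. All its mass lies on the one-column diagram, for which $b_L=\max\{n-L,0\}$. ∎

**Proof of Result 5.** Write $Q=p^{-1/2}\sum_i\xi_i$. The $\xi_i$ are independent and identically distributed, with mean zero, variance one and finite moments of all orders. Let $h_k$ be the orthonormal Hermite polynomials. The expansion $\operatorname{sign}=\sum_kg_kh_k$ has $g_k^2=s_k$, by the arcsine formula for correlated Gaussians. Set

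$$Q_k=\binom pk^{-1/2}\sum_{|I|=k}\prod_{i\in I}\xi_i .$$

By Newton's identities, $p^{-k/2}\sum_{|I|=k}\prod_{i\in I}\xi_i$ is a fixed polynomial in the sums $p^{-j/2}\sum_i\xi_i^j$. In every finite moment, these sums tend to $1$ for $j=2$ and to $0$ for $j\ge3$. Comparison with the generating function $e^{xQ-x^2/2}$ gives $\|Q_k-h_k(Q)\|_2\to0$. The central limit theorem, with convergence of moments, now yields

$$\lim_{p\to\infty}\Big\|y-\sum_{k\le J}g_kQ_k\Big\|_2^2=\sum_{k>J}s_k .\tag{5}$$

Each $Q_k$ is affine in every token and has unit variance. Up to the order of factors, its nonzero coefficient tensors are multiples of $\delta^{\otimes k}$, where $\delta=\sum_{i=1}^de_i\otimes e_i$. The map $y\mapsto\mathcal E_L(y)^{1/2}$ is 1-Lipschitz. Applying (2) and (5), and letting $J\to\infty$, we get

$$\lim_{p\to\infty}\mathcal E_L(y)=\sum_ks_k\sum_{\lambda\vdash2k,\ b_L(\lambda)>r}d^{-k}\|\Pi_\lambda\delta^{\otimes k}\|^2 .$$

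The overlap $d^{-k}\langle\delta^{\otimes k},\tau\delta^{\otimes k}\rangle$ is $1$ if $\tau$ preserves the pairing, and lies in $[0,1/d]$ otherwise. The permutation representation of $S_{2k}$ on pairings contains each diagram with even rows once, and no other diagram [14, Ch. VII]. Frobenius reciprocity therefore gives $d^{-k}\|\Pi_\lambda\delta^{\otimes k}\|^2\to\mathsf M_k(\lambda)$. Dominated convergence in $k$ proves the formula.

For the asymptotics, put $n=2k$. The measure $\mathsf M_k$ is the law of the transposed Robinson–Schensted shape of a uniform fixed-point-free involution. It is also the Jack measure of parameter $2$ with all rows doubled. Under this measure, the number of rows divided by $\sqrt n$ converges in probability to $2$ [18], and $\lambda/\sqrt n$ converges to the Plancherel limit shape [19]. Hence (4) holds for $\mathsf M_k$.

It remains to control small $n$. There are at most $e^{\pi\sqrt{2n/3}}$ diagrams with $n$ boxes, and $n!\le n\,((n-1)!!)^2$. A union bound over decreasing subsequences shows that $\mathrm{Pl}_n\{\text{at least $L$ rows}\}\le(e^2n/L^2)^L$. By Cauchy–Schwarz,

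$$\mathsf M_k\{b_L>r\}^2\le n\,e^{\pi\sqrt{2n/3}}\,(e^2n/L^2)^L .$$

This is exponentially small in $L$, uniformly for $n\le L^2/100$.

For odd $k$ we have $s_k\sim(2/\pi)^{3/2}k^{-3/2}$, and for even $k$ we have $s_k=0$. The terms with $n>L^2/100$ thus have total weight $O(1/L)$. Applying (4) to them and letting $\epsilon\to0$ gives

$$\sum_ks_k\mathsf M_k\{b_L>r\}\sim\sum_{k>L^2/8}s_k\sim\frac{8}{\pi^{3/2}L}.\qquad∎$$

### E. Derivation of Result 6

For fixed $M$ and $D$, the input has an exponential moment, so Result 1 applies. We use the Marchenko–Pastur law for $\Sigma=A^\top A/D$, including convergence of moments [20].

#### E.1 Upper bound

For $1\le i\le k-2$, expand

$$a_*^\top(A^\top A)^{i-1}A^\top Y=\sum_{t_1,\dots,t_i}(a_*\cdot a_{t_1})(a_{t_1}\cdot a_{t_2})\cdots(a_{t_{i-1}}\cdot a_{t_i})\,Y_{t_i}.$$

In each term, let $S=\{t_1,t_3,t_5,\dots\}$. Every inner product involves a token of $S$. The term is therefore a polynomial in $Z_S$ and the projections of $Z$ along $(a_t,0)$, $t\in S$. When $i$ is even, one more projection is needed, onto the label coordinate.

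This uses at most $\lceil i/2\rceil\le r$ rows and $\lfloor i/2\rfloor+1\le L$ projections. By Lemma 1, each term belongs to the closure of $\mathcal N_L$.

Let $\mathsf T_j$ be the Chebyshev polynomial of degree $j=k-2$, and define

$$R(x)=\mathsf T_j\Big(\frac{1+\beta-x}{2\sqrt\beta}\Big)\Big/\mathsf T_j\Big(\frac{1+\beta+\sigma^2}{2\sqrt\beta}\Big).$$

Then $R(-\sigma^2)=1$, and $|R|\le2\zeta^j$ on $[(1-\sqrt\beta)^2,(1+\sqrt\beta)^2]$. The function $u(x)=(1-R(x))/(x+\sigma^2)$ is a polynomial of degree less than $j$. Thus $f=a_*^\top u(\Sigma)A^\top Y/D$ belongs to the closure.

Since $\mathbb E[A^\top YY^\top A\mid A]=D\,\Sigma(\Sigma+\sigma^2)$,

$$\mathbb E(f-f_B)^2=\frac1D\,\mathbb E\operatorname{tr}\big[R(\Sigma)^2\,\Sigma(\Sigma+\sigma^2)^{-1}\big].$$

The limit is at most $4\zeta^{2j}$, because a possible atom of the spectrum at zero contributes nothing.

#### E.2 An operator that annihilates every network

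Let $K\in\mathbb R^{M\times D}$, $\kappa\in\mathbb R^M$ and $\xi\in\mathbb R^D$ be the variables dual to $A$, $Y$ and $a_*$. Summing over row sets $I$ and column sets $J$ of size $k$, define

$$e(K)=\sum_{I,J}\det(K_{IJ})^2,\qquad q=\frac12\sum_{t,i}\kappa_t\xi_i\frac{\partial e}{\partial K_{ti}}=\sum_{I,J}\det(K_{IJ})\;\xi_J^\top\operatorname{adj}(K_{IJ})\,\kappa_I .$$

Matrices in $\mathcal K_L$ have rank at most $L+r=k-1$, so $q$ vanishes on them. By Result 1, $q(\partial)f=0$ for every $f\in\mathcal N_L$. The operator does not differentiate the label slot of the query, so this identity persists when that slot is set to zero.

For a polynomial $g=\sum_\alpha g_\alpha x^\alpha$, put $\|g\|_F^2=\sum_\alpha\alpha!\,g_\alpha^2$. Gaussian integration by parts gives

$$|\mathbb E\,g(\partial)F|\le\|g\|_F\,\|F\|_2$$

for any smooth function $F$ of standard Gaussian variables whose derivatives grow polynomially.

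Condition on $w$ and pass to the standard Gaussian variables $(A,\varepsilon,a_*)$. By the chain rule, $q(\partial)$ becomes $q_w(\partial)$, where

$$q_w=q(K-\sigma^{-1}\kappa w^\top,\ \sigma^{-1}\kappa,\ \xi).$$

Apply the last inequality to $F=f_B-f$, and then Cauchy–Schwarz in $w$. This gives

$$\mathcal E_L(f_B)\ \ge\ \frac{(\mathbb E\,q(\partial)f_B)^2}{\mathbb E\|q_w\|_F^2}.\tag{6}$$

#### E.3 The denominator

Cayley's identity [21] for a $k\times k$ matrix states that

$$\det(\partial)\det(K)^s=s(s+1)\cdots(s+k-1)\det(K)^{s-1}.$$

It gives $\|\det^2\|_F^2=k!\,(k+1)!$. The summands of $e$ share no monomial. Also $\sum_{t,i}\|\partial_{ti}e\|_F^2=2k\|e\|_F^2$, since $e$ is homogeneous of degree $2k$. Therefore

$$\|q\|_F^2=\frac k2\binom Mk\binom Dk k!\,(k+1)!\ \sim\ \frac{k(k+1)}2(MD)^k .$$

The factor $\xi_J^\top\operatorname{adj}(K_{IJ})\kappa_I$ is, up to sign, the determinant of $K_{IJ}$ bordered by $\kappa_I$, $\xi_J^\top$ and a zero corner. Column operations show that it is unchanged when a multiple of $\kappa w^\top$ is added to $K$. The matrix determinant lemma then gives

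$$q_w=\sigma^{-1}q-\sigma^{-2}\sum_iw_iq_i,\qquad q_i=\sum_{I,\,J\ni i}\big(\operatorname{adj}(K_{IJ})\kappa_I\big)_i\;\xi_J^\top\operatorname{adj}(K_{IJ})\kappa_I .$$

For fixed $i$, the row and column indices in a monomial of $q_i$ determine $I$ and $J$. The summands are thus orthogonal, and $\sum_i\|q_i\|_F^2=O_k((MD)^k)$. Since $w$ is centered with covariance $I/D$,

$$\mathbb E\|q_w\|_F^2=\frac{\|q\|_F^2}{\sigma^{2}}+\frac{1}{\sigma^{4}D}\sum_i\|q_i\|_F^2\ \sim\ \frac{k(k+1)}{2\sigma^2}(MD)^k .\tag{7}$$

#### E.4 The numerator

Let $\Phi(A)=\log\det(A^\top A+\sigma^2DI)$. Then $f_B=\frac12\sum_{t,i}Y_ta_{*i}\,\partial\Phi/\partial A_{ti}$. Euler's identity for $e$ gives $q(\partial)f_B=\frac k2e(\partial_A)\Phi$. By exchangeability of rows and of columns,

$$\mathbb E\,q(\partial)f_B=\frac k2\binom Mk\binom Dk\,\mathbb E\big[\det(\partial_{A_0})^2\Phi\big],\tag{8}$$

where $A_0$ is the upper-left $k\times k$ block of $A$.

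Put $\tilde A=A/\sqrt D$ and

$$G=\begin{pmatrix}\sigma I&\tilde A\\-\tilde A^\top&\sigma I\end{pmatrix}^{-1},\qquad\|G\|\le\sigma^{-1}.$$

Up to a constant, $\Phi=-\log\det G$. Let $G_0$ be the $2k\times2k$ submatrix of $G$ on the first $k$ indices of each block. Adding $\sqrt D\,B$ to $A_0$ changes $\Phi$ by

$$\log\det\left(I+G_0\begin{pmatrix}0&B\\-B^\top&0\end{pmatrix}\right).\tag{9}$$

Hence $D^k\det(\partial_{A_0})^2\Phi$ is a fixed polynomial in the bounded entries of $G_0$.

The off-diagonal entries of $G_0$ have second moment $O(1/D)$, by exchangeability and the bound on $\|G\|$. The two diagonal blocks of $G$ have orthogonally invariant laws, so their diagonal entries concentrate around their normalized traces. By the Marchenko–Pastur law, these traces converge to the positive solution of

$$g_1^{-1}=\sigma+g_2,\qquad g_2^{-1}=\sigma+\beta g_1 .$$

The product $\gamma=g_1g_2$ satisfies $\sigma^2\gamma=(1-\gamma)(1-\beta\gamma)$ and $\gamma<\min\{1,1/\beta\}$. It follows that $\sqrt\beta\,\gamma=\zeta$.

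By bounded convergence, we may replace $G_0$ by $\operatorname{diag}(g_1I,g_2I)$. Then (9) becomes $\log\det(I+\gamma B^\top B)$, whose term of degree $2k$ is

$$(-1)^{k-1}\frac{\gamma^k}{k}\operatorname{tr}\big[(B^\top B)^k\big].$$

Now expand

$$\det(\partial_B)^2=\sum_{\tau,\tau'\in S_k}\operatorname{sgn}(\tau\tau')\prod_i\partial_{i\tau(i)}\partial_{i\tau'(i)} .$$

The trace is a sum over closed walks of length $2k$ in a complete bipartite graph, starting at a column vertex. A pair $(\tau,\tau')$ contributes only if its edges form a connected graph, that is, if $\tau^{-1}\tau'$ is a $k$-cycle. There are $k!\,(k-1)!$ such pairs, each of sign $(-1)^{k-1}$. Since $k\ge2$, each gives a simple cycle, which is traversed by $2k$ walks. Therefore

$$D^k\,\mathbb E\big[\det(\partial_{A_0})^2\Phi\big]\ \longrightarrow\ 2\,k!\,(k-1)!\,\gamma^k .$$

Substitution into (8) gives

$$\mathbb E\,q(\partial)f_B\sim(M\gamma)^k\sim(MD)^{k/2}\zeta^k .$$

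Together with (6) and (7), this proves the lower bound. ∎
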